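# An Exact Activity–Accuracy Law for Multiplexed Integration in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a ReLU recurrent network with $n$ neurons and fixed random decoders can integrate $D$ signals when its mean square activity is at most $A$ times that of the integrals. For $n=D^{\alpha+o(1)}$, with $\alpha>1$ not an integer, we compute the minimum of the relative error over all weight matrices. For every $A>2$ it is asymptotic to $\Phi_m(A)\,D/n$, where $m=\lceil\alpha\rceil$ and $\Phi_m$ is explicit; $\Phi_2$ is given by a cycloid. We also characterize the optimal networks. For $m=2$ their currents condense on a vanishing fraction of the $D$ dimensions. For $m=3$ and moderate $A$, their neurons split into two cell types. Neither structure is present in the task or in the decoders.

## 1 Introduction

Networks that accumulate their inputs over time are a basic model of short-term memory (Seung, 1996). Fanthomme and Monasson (2020) trained the recurrent weights of a ReLU network to compute $D$ integrals at once, keeping random encoders and decoders fixed. The currents they obtained were linear in the integrals, and for $D=2$ the preferred directions of the neurons were uniformly distributed. They compared this code to mixed selectivity in cortex (Rigotti et al., 2013), and attributed it to the abundance of such solutions. They also observed that training tends to select small weights. We ask what is lost by this economy: *how much accuracy can a given amount of activity buy, and which code buys it?*

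Later work has analyzed learning in linear integrators (Bordelon et al., 2025) and compared the weight and activity costs of memory (Qian and Pehlevan, 2026). Energy-efficient non-negative codes are well understood when the decoder adapts to the code (Whittington et al., 2023; Dorrell et al., 2026). Our problem is mathematically closest to the theory of shallow autoencoders. There, random tied ReLU weights give an error $O(D/n)$ (Nguyen et al., 2019). Shevchenko et al. (2023) used Hermite expansions to find the exact optimum when both layers are trained, the activation is odd and $n\propto D$; tied weights are then optimal. A dependence on $\lceil\log n/\log D\rceil$ was discovered by Ghorbani et al. (2021) for random-feature and neural-tangent models, which are linear in their trained parameters. Here the trained parameters sit inside the non-linearity and can depend on the decoders in an arbitrary way. We know of no earlier sharp lower bound in this setting.

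We obtain three results. First, we find the optimal error, including its constant, for every non-integer exponent $\alpha$. Second, we describe the networks that reach it. Tied weights, which give an isotropic mixed code, are not optimal at any $A>2$. Third, for $m=2$ we solve the corresponding coding problem for neurons with adjustable thresholds.

The model is defined in Section 2. Section 3 establishes the law, Section 4 describes the optimal representations, and Section 5 treats thresholds. We conclude in Section 6. Three appendices contain the longer proofs.

## 2 Definitions and model

**Network and task.** Following Fanthomme and Monasson (2020), we consider
$$h_t=[W(h_{t-1}+Ex_t)]_+,\qquad y_t=Ch_t,\qquad h_{-1}=0 .$$
The encoder matrix $E\in\mathbb R^{n\times D}$ and decoder matrix $C\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,1/n)$ entries. Each encoder and decoder thus has norm $1+o(1)$; we do not rescale it to exactly one. Only $W$ is adjustable. The inputs $x_t$ are independent standard Gaussian vectors. The target is $\bar y_t=\gamma(\bar y_{t-1}+s x_t)$, with $\bar y_{-1}=0$, $s>0$ and $0<\gamma\le1$.

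We fix an integer $m\ge2$ and $\delta\in(0,\frac12]$, and let $D\to\infty$ with
$$D^{m-1+\delta}\le n\le D^{m-\delta}.$$
Brackets $\langle\cdot\rangle$ denote averages over inputs, and $\mathbb E$ denotes other averages. We write $|\cdot|$ for Euclidean norms of vectors, matrices and tensors, and $\|\cdot\|$ for Gaussian $L^2$ norms. Constants $K$ do not depend on $n$ or $D$.

**Error and activity.** We define
$$\varepsilon(W)=\sup_t\frac{\langle|y_t-\bar y_t|^2\rangle}{\langle|\bar y_t|^2\rangle},\qquad \mathcal A(W)=\sup_t\frac{\langle|h_t|^2\rangle}{\langle|\bar y_t|^2\rangle},$$
and study $\varepsilon^*(A)=\inf\{\varepsilon(W):\mathcal A(W)\le A\}$.

**Codes.** Let $u_i\sim\mathcal N(0,I/D)$ be $\sqrt{n/D}$ times the $i$-th column of $C$, and let $\hat u_i=u_i/|u_i|$. A *code* represents $y\sim\mathcal N(0,I_D)$ by the activities $\sqrt{D/n}\,f_i(v_i\cdot y)$, where $v_i$ is a unit vector and $f_i$ is a tuning curve. Its relative error multiplied by $n/D$, and its activity, are
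$$\mathcal E=\frac1n\Big\|\sum_iu_if_i(v_i\cdot y)-\frac nDy\Big\|^2,\qquad \mathcal A=\frac1n\sum_i\|f_i\|^2 .$$
We decompose $v_i=r_i\hat u_i+c_i$ with $c_i\perp u_i$. A *ReLU code* has the form $[Ly]_+$. If the rows of $L$ are $\sqrt{2D/n}\,a_iv_i$ with $a_i\ge0$, then $f_i=a_i\varphi$, where $\varphi=\sqrt2[\,\cdot\,]_+$ has unit norm.

**From networks to codes and back.** Every network satisfies $h_0=[L\bar y_0]_+$ with $L=WE/(s\gamma)$. This ReLU code has $\mathcal E\le\frac nD\varepsilon(W)$ and $\mathcal A\le\mathcal A(W)$.

Conversely, take a ReLU code that leaves $3D$ prescribed neurons silent. Give the first $2D$ of them the currents $\pm\sqrt{D/n}\,y_c$, $c=1,\dots,D$, and call the resulting matrix $L$. With high probability, this changes $\sqrt{\mathcal E}$ and $\mathcal A$ by $o(1)$. Let $R\in\mathbb R^{D\times n}$ equal $\gamma\sqrt{n/D}\,(I,-I)$ on these $2D$ neurons and zero on the coding neurons. Choose its last $D$ columns so that $RE=s\gamma I$, which is almost surely possible. Then $R[Ly]_+=\gamma y$ for all $y$. By induction, the rank-$D$ network $W=LR$ satisfies $h_t=[L\bar y_t]_+$ at all times. By homogeneity, it has the error and activity of the code.

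It is therefore enough to optimize over ReLU codes.

## 3 The activity–accuracy law

### 3.1 Distortion of a single neuron

Let $H_k$ be the orthonormal Hermite polynomials, and let $f_k$ be the coefficients of a function $f$ in this basis. Put
$$\pi_k(q)=\mathbb P\big(\mathrm{Binomial}(k,q)\ge m\big),\qquad \mathcal D(f,q)=\sum_{k\ge m}f_k^2\,\pi_k(q).$$
For independent standard Gaussians $g,\xi$, the addition formula reads
$$H_k(\sqrt q\,g+\sqrt{1-q}\,\xi)=\sum_j\Big[\tbinom kjq^j(1-q)^{k-j}\Big]^{1/2}H_j(g)H_{k-j}(\xi).$$
Hence $\mathcal D(f,q)$ is the average over $\xi$ of the squared distance from $g\mapsto f(\sqrt q\,g+\sqrt{1-q}\,\xi)$ to the polynomials of degree less than $m$. One should think of $g$ as the part of a neuron's current that lies along its own decoding vector. The remainder $\xi$ acts as a fluctuating threshold.

For ReLU neurons we set $\psi_m(q)=\mathcal D(\varphi,q)$. The arc-cosine kernel $\kappa(x)=\sum_k\varphi_k^2x^k$ satisfies $\kappa''(x)=1/(\pi\sqrt{1-x^2})$ (Cho and Saul, 2009). Differentiating $\pi_k$ gives
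$$\psi_m(q)=\frac1{(m-1)!}\int_0^qx^{m-1}\kappa^{(m)}(1-x)\,dx. \tag{1}$$
We define
$$\Psi_m(A)=A\,\psi_m(2/A),\qquad \Phi_m=\text{the lower convex envelope of }\Psi_m\text{ on }[2,\infty).$$
The function $\Psi_m$ is continuous and positive. It tends to zero at infinity, by dominated convergence, since $\pi_k(q)\le kq$ and $\sum_k k\varphi_k^2<\infty$. So $\Phi_m$ is positive and strictly decreasing.

**Result 1.** *For every $A>2$,*
$$\frac nD\,\varepsilon^*(A)\longrightarrow\Phi_m(A)\quad\text{in probability.}$$
*The lower bound holds for all weight matrices. The upper bound is reached by networks of rank $D$ whose currents are linear in the integrals at all times.*

### 3.2 No network does better

**Hermite decomposition.** Since $\langle H_k(v\cdot y)H_l(v'\cdot y)\rangle=\delta_{kl}(v\cdot v')^k$, every code satisfies
$$n\mathcal E=\Big|T_1-\frac nDI\Big|^2+\sum_{k\ne1}|T_k|^2,\qquad T_k=\sum_if_{i,k}\,u_i\otimes v_i^{\otimes k}. \tag{2}$$
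Taking the trace in the first term gives
$$\Big|\frac1n\sum_if_{i,1}\,r_i|u_i|-1\Big|\le\sqrt{D\mathcal E/n}. \tag{3}$$
As $\varphi_1=1/\sqrt2$, this already shows that $\varepsilon^*(A)\ge(1-\sqrt{A/2})^2-o(1)$ for $A<2$. Accurate integration thus requires activity at least $2$.

The difficulty is that the $v_i$ can be chosen so that the terms of $T_k$ cancel one another. We isolate the part of each term that cannot be cancelled.

**Test tensors.** Fix $k\ge m$ and expand $v_i^{\otimes k}=(r_i\hat u_i+c_i)^{\otimes k}$ into $2^k$ orthogonal terms. Let $P_i$ be the sum of those containing at least $m$ factors $r_i\hat u_i$. Then
$$|P_i|^2=P_i\cdot v_i^{\otimes k}=\pi_k(r_i^2).$$
Sorting these terms by the set $\mathcal I$ of positions of their first $m$ such factors, we get
$$\hat u_i\otimes P_i=\sum_{|\mathcal I|=m}\Pi_{\mathcal I}\big(\hat u_i^{\otimes(m+1)}\otimes\omega_{i,\mathcal I}\big).$$
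Here $\Pi_{\mathcal I}$ permutes the last $k$ slots. Each $\omega_{i,\mathcal I}$ is a product tensor, meaning a tensor product of vectors, and has norm at most $1$.

Let $X_i$ be $u_i^{\otimes(m+1)}$ with every entry that has a repeated index set to zero. We define $\tau_i$ by the same sum, with $X_i$ in place of $\hat u_i^{\otimes(m+1)}$.

**Lemma 1.** *There is a function $\eta\ge\max_i\big||u_i|-1\big|$ of the decoders, with $\mathbb E\eta\to0$, having the following property. If $\eta\le\frac12$, then for all unit vectors $v_i$, all product tensors $\zeta_j$ of order $k$, and all $b_i\in[-M,M]$,*
$$|\tau_i-\hat u_i\otimes P_i|\le K\eta, \tag{4}$$
$$\sum_i\Big|\tau_i\cdot\sum_{j\ne i}u_j\otimes\zeta_j\Big|\le K\eta\sqrt n\,\Big(\Big|\sum_ju_j\otimes\zeta_j\Big|+\Big(\sum_j|\zeta_j|^2\Big)^{1/2}\Big), \tag{5}$$
$$\Big|\sum_{i\ne j}b_ib_j\,\tau_i\cdot\tau_j\Big|\le K\eta\,n. \tag{6}$$
*The constant $K$ depends only on $m$, $k$ and $M$.*

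The proof is in Appendix A. These estimates are uniform, so the code may depend on the decoders in any way.

**Reduction to one neuron.** With probability tending to one, $\eta$ lies below a deterministic sequence that tends to zero. It suffices to consider an arbitrary sequence of such decoders, and of ReLU codes with $\mathcal A\le A+o(1)$ and bounded $\mathcal E$. We pass to a subsequence along which $\mathcal E$ converges and the empirical law of $(a_i,r_i)$ converges to the law of a pair $(a,r)$. The second moments of the $a_i$ are bounded, so (3) yields
$$\mathbb E\,a^2\le A,\qquad\mathbb E\,ar=\sqrt2. \tag{7}$$

Put $b_i=\varphi_k\min(a_i,M)$ and $B_k=\sum_ib_i\tau_i$. We have $|T_k|^2=O(n)$ by (2). Lemma 1 then gives
$$\begin{aligned}|T_k|^2-|T_k-B_k|^2&=2\,T_k\cdot B_k-|B_k|^2\\&=\sum_i(2\varphi_ka_ib_i-b_i^2)\,\pi_k(r_i^2)+o(n)\\&\ge\sum_ib_i^2\,\pi_k(r_i^2)-o(n).\end{aligned} \tag{8}$$
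We sum over finitely many $k\ge m$ and take the limit in $D$. We then let the range of $k$, and $M$, increase. The result is
$$\lim\mathcal E\ge\mathbb E\,a^2\psi_m(r^2). \tag{9}$$

**Optimization.** Let $A'\mapsto\mu-\lambda A'$ be a supporting line of $\Phi_m$ at $A$, so that $\lambda>0$ and $\mu=\Phi_m(A)+\lambda A$. This line lies below $\Psi_m$. Setting $A'=2/r^2$, we find $\psi_m(r^2)+\lambda\ge\mu r^2/2$, which also holds at $r=0$. By (7) and (9),
$$\lim\mathcal E+\lambda A\ \ge\ \mathbb E\,a^2\big(\psi_m(r^2)+\lambda\big)\ \ge\ \frac\mu2\,\mathbb E\,a^2r^2\ \ge\ \frac\mu2\,(\mathbb E\,ar)^2=\mu. \tag{10}$$
Hence $\lim\mathcal E\ge\Phi_m(A)$, which is the lower bound in Result 1.

**Consequence for the training loss.** The operator norm of $E$ tends to $1$. If $|W|\le s\gamma\sqrt{2AD}$, the code $L=WE/(s\gamma)$ therefore has activity at most $A+o(1)$. The squared error summed over channels and time steps is then at least $s^2\gamma^2(\Phi_m(A)-o(1))D^2/n$, whatever the training algorithm.

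### 3.3 Networks that reach the bound

We now show that all distortion of degree below $m$ can be removed by a vanishing fraction of the neurons. Let $\beta=\beta(y)$ be a fixed constant or a fixed multiple of the coordinate $y_1$. Write $\rho=|y|/\sqrt D$, and let $\mathsf N$ be the standard Gaussian distribution function. Let $d(b)$ be the squared distance from $g\mapsto[g+b]_+$ to the polynomials of degree less than $m$.

A *block* contains $n'\le n$ principal neurons, with responses $[u_i\cdot y+\beta]_+$. It also contains $mN$ correctors, where $N=\lceil D^{m-1+\delta/2}\rceil=o(n)$. These have responses $G_j[z_j\cdot y+\beta]_+$ with $G_j\ge0$.

**Lemma 2.** *The $G_j$ and $z_j$ can be chosen, using the decoding vectors of the block and independent randomness, so that*
$$\sum_{i\in\mathrm{block}}u_i\times(\text{response of }i)=\frac{n'}D\,\mathsf N(\beta/\rho)\,y+Z+Z',$$
*where $\mathbb EZ=0$, $\ \mathbb E\|Z\|^2=n'\langle d(\beta)\rangle+o(n)$ and $\mathbb E\|Z'\|^2=o(n)$. The squared norms of the correctors' responses have expected sum $o(n)$.*

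The proof is in Appendix B.

Fix $A'\in(2,A)$ and $\epsilon>0$. By the definition of $\Phi_m$, there are $A_1,A_2\ge2$ and weights $p_1+p_2=1$ such that
$$\sum_jp_jA_j=A',\qquad\sum_jp_j\Psi_m(A_j)\le\Phi_m(A')+\epsilon .$$
We use four disjoint blocks. For each $j$, two of them have $n_j'=\lfloor p_j(n-3D-4mN)/2\rfloor$ principal neurons and opposite shifts
$$\beta=\pm\sqrt{A_j/2-1}\;y_1 .$$
We multiply all responses by $n/(n_1'+n_2')=2+o(1)$ and take them as the $f_i(v_i\cdot y)$. This defines a ReLU code that leaves $3D$ neurons silent. Its activity tends to $A'$ in probability.

Since $\mathsf N(x)+\mathsf N(-x)=1$, the leading terms of the four blocks add up to exactly $(n/D)y$. The four terms $Z$ are independent and centered. Moreover,
$$2\big[g+\sqrt{A_j/2-1}\,\xi\big]_+=\sqrt{A_j}\;\varphi\big(\sqrt q\,g+\sqrt{1-q}\,\xi\big),\qquad q=2/A_j,$$
so $4\langle d(\beta)\rangle=\Psi_m(A_j)$. It follows that $\mathbb E\,\mathcal E\le\Phi_m(A')+\epsilon+o(1)$.

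By Section 3.2, we also have $\mathcal E\ge\Phi_m(A')-o(1)$ with high probability. Thus $\mathbb E[\mathcal E-\Phi_m(A')]_+\le\epsilon+o(1)$. We apply Markov's inequality, turn the code into a network as in Section 2, and let $\epsilon\to0$ and $A'\to A$. Since $\Phi_m$ is continuous at $A$, this completes the proof of Result 1.

## 4 Structure of the optimal representations

### 4.1 Shape of the law

**Case $m=2$.** Equation (1) gives $\psi_2'(q)=\pi^{-1}\sqrt{q/(2-q)}$, which is strictly increasing. Since $\Psi_m''(A)=4A^{-3}\psi_m''(2/A)$, the function $\Psi_2$ is strictly convex and equals $\Phi_2$. Integration gives $\psi_2(1-\cos\theta)=(\theta-\sin\theta)/\pi$. The optimal trade-off is therefore expressed through the two coordinates of a cycloid:
$$A=\frac2{1-\cos\theta},\qquad\Phi_2(A)=\frac2\pi\,\frac{\theta-\sin\theta}{1-\cos\theta},\qquad0<\theta\le\frac\pi2 .$$
It starts at $\Phi_2(2)=1-2/\pi$ and decays as $4/(3\pi\sqrt A)$.

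**Case $m=3$.** Now
$$\psi_3'(q)=\frac{\sqrt q\,(1-q)}{2\pi(2-q)^{3/2}},$$
whose derivative has the sign of $1-2q$. So $\Psi_3$ is strictly concave on $[2,4]$ and strictly convex on $[4,\infty)$. It starts at $1-3/\pi$ with positive slope, and tends to zero. Among the chords issued from $A=2$, the one of least slope thus touches the graph at a unique second point $A_*\ge4$. Numerically, $A_*\simeq9.5$. The envelope $\Phi_3$ follows this chord on $[2,A_*]$ and follows $\Psi_3$ afterwards.

### 4.2 Condensation and cell types

Fix $A>2$. We call a sequence of networks *optimal* if $\mathcal A(W)\le A+o(1)$ and $\frac nD\varepsilon(W)\le\Phi_m(A)+o(1)$ in probability. Such sequences exist by Result 1. We describe their selectivity matrix $L=WE/(s\gamma)$.

**Result 2.** *For an optimal sequence, the following statements hold in probability.*

*(a) For every $m$, $\ \frac1n\sum_i(a_ir_i-\sqrt2)^2\to0$.*

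*(b) If $m=2$, the empirical law of the activities $a_i^2$ converges to the point mass at $A$. Moreover $L=2C^{\top}+L_1+L_2$, with*
$$\operatorname{rank}L_1\le\frac nD\log^2D=o(D),\qquad\frac{|L_1|^2}{|L|^2}\to1-\frac2A,\qquad\frac{|L_2|^2}{|L|^2}\to0 .$$

*(c) If $m=3$ and $2<A<A_*$, the empirical law of the $a_i^2$ converges to*
$$\frac{A_*-A}{A_*-2}\,\delta_2+\frac{A-2}{A_*-2}\,\delta_{A_*}.$$

**Proof.** Along any subsequence as in Section 3.2, all the inequalities in (10) are equalities. The first forces $\mathbb Ea^2=A$, so the $a_i^2$ are uniformly integrable. The third forces $ar=\sqrt2$ almost surely. Together these give (a).

The second equality then says that $a^2=2/r^2$ is almost surely a point at which the supporting line touches $\Psi_m$. For $m=2$, the only such point is $A$. In case (c), these points are $2$ and $A_*$, and their weights are fixed by $\mathbb Ea^2=A$. The decomposition of $L$ in (b) is proved in Appendix C. ∎

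Statement (a) says that the selectivity of almost every neuron has the same component along its decoding vector as in the tied code $L=2C^\top$. All additional activity goes into orthogonal components. For $m=2$, these components align across neurons, so that a finite fraction of the variance of the currents lies in $o(D)$ directions. For $m=3$, one population keeps the tied selectivity ($r=1$), while the other receives all the additional activity ($r^2=2/A_*$).

A splitting of this kind occurs for every odd $m$. Indeed $\kappa^{(m)}(0)=0$ in that case, so $\Psi_m'(2)=\psi_m(1)>0$. Just above $A=2$ we then have $\Psi_m>\Phi_m$, and a homogeneous population cannot be optimal.

## 5 Case of neurons with thresholds

The shared input in Section 3.3 imitates a threshold. It is natural to compare it with true thresholds, that is, with codes $[Ly+b]_+$ where $b\in\mathbb R^n$ is adjustable. For $\gamma<1$, the construction of Section 2 realizes such codes in the stationary state of a network with biases. In this section $m=2$, and $e(\beta)=\mathbb E[g+\beta]_+^2$.

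**Result 3.** *For every $\lambda>0$,*
$$\inf_{L,b}\,(\mathcal E+\lambda\mathcal A)\longrightarrow\mu(\lambda)=\inf_{\beta\in\mathbb R}\frac{d(\beta)+\lambda e(\beta)}{\mathsf N(\beta)^2}\quad\text{in probability.}$$

**Proof of the lower bound.** We may assume that $\mathcal E$ and $\mathcal A$ are bounded. Write $f_i=a_i\varphi^{\beta_i}$, where $\varphi^\beta=[\,\cdot+\beta]_+/\sqrt{e(\beta)}$ and $\varphi^\infty=1$. For $k\ge1$, the coefficient $\varphi_k^\beta$ extends continuously to $[-\infty,\infty]$ and vanishes at both ends. The argument leading to (7) and (9) therefore applies to a limit law of $(a_i,r_i,\beta_i)$. It gives
$$\mathbb E\,ar\varphi_1^\beta=1,\qquad\liminf(\mathcal E+\lambda\mathcal A)\ge\mathbb E\,a^2\big(\mathcal D(\varphi^\beta,r^2)+\lambda\big).$$

Take $\beta$ finite and $r\ne0$. For fixed $\xi$, the function $g\mapsto\varphi^\beta(|r|g+\sqrt{1-r^2}\,\xi)$ is a multiple of a shifted ReLU. The first Hermite coefficient of $[g+\beta']_+$ is $\mathsf N(\beta')$. So the squared distance of our function to the affine functions, plus $\lambda$ times its squared norm, is at least $\mu(\lambda)$ times the square of its first coefficient. That coefficient averages over $\xi$ to $|r|\varphi_1^\beta$. Jensen's inequality gives
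$$\mathcal D(\varphi^\beta,r^2)+\lambda\ge\mu(\lambda)\,(r\varphi_1^\beta)^2 ,$$
which is trivial in the excluded cases. We multiply by $a^2$, average, and apply Jensen's inequality again.

**Proof of the upper bound.** Use one block with constant $\beta$ and $n'=n-3D-2N$, and multiply its responses by $n/(n'\mathsf N(\beta))$. We have $\rho\,|\mathsf N(\beta/\rho)-\mathsf N(\beta)|\le|\beta|\,|\rho-1|$ and $\langle(\rho-1)^2\rangle\le2/D$. The leading term therefore differs from $(n/D)y$ by a function of squared norm $O(n^2/D^2)=o(n)$. By Lemma 2, the expectation of $\mathcal E+\lambda\mathcal A$ tends to $(d(\beta)+\lambda e(\beta))/\mathsf N(\beta)^2$. We conclude with Markov's inequality as in Section 3.3. ∎

For large $\beta$, this code has activity $A=\beta^2+1+o(1)$, and $d(\beta)\le e(-\beta)\le e^{-\beta^2/2}$. Thresholds thus replace the $A^{-1/2}$ decay of the error by an exponential one.

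## 6 Conclusion and perspectives

**Summary of results and open questions.** At bounded activity, fixed random decoders impose a relative error of order $D/n$ for every non-integer exponent $\alpha>1$. We have found the exact prefactor. It is a staircase in $\alpha$: at each step, the population becomes able to cancel one more polynomial degree of the distortion of its neurons.

Our statements have three limitations. They do not cover integer exponents, fixed $D$, or activities that grow with $D$. They concern global optima, and do not say whether gradient descent finds them. Finally, the error is the worst one over time, and our lower bound comes from the response of the network at rest. For linear-current networks this response is representative of all times. Other networks might do better later on by generating their own thresholds, and their stationary optimum remains open.

**Connection with computational neuroscience.** Population structure in recurrent networks is usually explained by the demands of the task (Beiran et al., 2021) or by the statistics of the encoded variables (Whittington et al., 2023). In our model both the task and the decoders are statistically isotropic. The isotropic tied code is the cheapest accurate code, but any larger activity budget is best spent on structure. Dominant population modes and discrete cell types can thus arise only because they linearize the output seen by a fixed readout.

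# Supplementary information

## A Uniform bounds on the cross terms

We prove Lemma 1 using three standard facts.

- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $V_i$ be independent symmetric integrable random vectors, and let $(w_i)$ range over a bounded symmetric set. Then
$$\mathbb E\sup_w\sum_i\big(|V_i\cdot w_i|-\mathbb E|V_i\cdot w_i|\big)\le4\,\mathbb E\sup_w\sum_iV_i\cdot w_i .$$
- **Matrix Chernoff bound** (Tropp, 2016). For independent positive semidefinite $p\times p$ matrices $Z_i$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{op}\le2\Big\|\sum_i\mathbb EZ_i\Big\|_{op}+K\log(2p)\,\mathbb E\max_i\|Z_i\|_{op}.$$
- **Chevet's inequality with Gaussian concentration** (Vershynin, 2018). For fixed $p\ge2$, the variable $\Lambda_p=\sup_{|z|\le1}\sum_i|u_i\cdot z|^p$ satisfies $(\mathbb E\Lambda_p^2)^{1/2}\le K(1+nD^{-p/2})$.

**A decoupled estimate.** Let $J=(J_0,\dots,J_m)$ be disjoint sets of coordinates. Let $u_i^q$ agree with $u_i$ on $J_q$ and vanish elsewhere. All these vectors are independent. Put
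$$Y_i=u_i^0\otimes\dots\otimes u_i^{m-1},\qquad X_i^J=Y_i\otimes u_i^m,\qquad\Gamma_J^2=\Big\|\sum_iY_iY_i^\top\Big\|_{op}.$$
Since $\mathbb EY_iY_i^\top\preceq D^{-m}I$ and $n\le D^m$, the matrix Chernoff bound gives $\mathbb E\Gamma_J^2\le K\log D$.

We claim that there is a random variable $\Xi_J$, with $\mathbb E\Xi_J\to0$ uniformly in $J$, such that
$$\sum_i\Big|(X_i^J\otimes\omega_i)\cdot\sum_{j\ne i}u_j^0\otimes\zeta_j\Big|\le2\sqrt n\,\big(D^{-1/2}\Gamma_J|S|+\Xi_J|\zeta|\big). \tag{11}$$
Here the $\zeta_j$ are arbitrary product tensors of order $k\ge m$, and the $\omega_i$ are arbitrary tensors of order $k-m$ and norm at most $1$. We have written $S=\sum_ju_j^0\otimes\zeta_j$ and $|\zeta|^2=\sum_j|\zeta_j|^2$.

*Case $k=m$.* We prove (11) without the factor $2$, and may take $\omega_i=1$. Write $\zeta_j=\zeta_j'\otimes z_j$ with $z_j\in\mathbb R^D$, and set
$$w_i=\sum_{j\ne i}\big(Y_i\cdot(u_j^0\otimes\zeta_j')\big)\,z_j .$$
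The left side of (11) is $\sum_i|u_i^m\cdot w_i|$. Let $\mathbb E_m$ denote the average over the vectors $u_i^m$ only, with $\zeta$ held fixed. Then
$$\sum_i|u_i^m\cdot w_i|\le D^{-1/2}\sum_i|w_i|+F|\zeta|,\qquad F=\sup_{|\zeta|\le1}\sum_i\big(|u_i^m\cdot w_i|-\mathbb E_m|u_i^m\cdot w_i|\big).$$
If the term $j=i$ is restored, $w_i$ becomes the contraction of $S$ with $Y_i$. Therefore
$$\sum_i|w_i|\le\sqrt n\,\big(\Gamma_J|S|+\max_i|u_i|^{m+1}|\zeta|\big).$$
We can thus take $\Xi_J=D^{-1/2}\max_i|u_i|^{m+1}+F/\sqrt n$, provided that $\mathbb EF=o(\sqrt n)$.

To bound $F$, observe that
$$\sum_iu_i^m\cdot w_i=\sum_jM_j\cdot\zeta_j,\qquad M_j=\sum_{i\ne j}(u_i^0\cdot u_j^0)\,u_i^1\otimes\dots\otimes u_i^m .$$
Let $\|M_j\|_*$ be the largest scalar product of $M_j$ with a product of $m$ unit vectors. Symmetrization and contraction, applied conditionally on $u^0,\dots,u^{m-1}$, give
$$\mathbb EF\le4\Big(\sum_j\mathbb E\|M_j\|_*^2\Big)^{1/2}.$$
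Under the same conditioning, each of these scalar products is a centered Gaussian. By Hölder's inequality, its variance is at most $\bar g^2\Lambda_{2m-2}/D$, where $\bar g=\max_{i\ne j}|u_i^0\cdot u_j^0|$. A product of $\frac1{2m}$-nets of the unit sphere has at most $e^{KD}$ points, and determines $\|M_j\|_*$ up to a factor $2$. Hence $\mathbb E_m\|M_j\|_*^2\le K\bar g^2\Lambda_{2m-2}$. Since $(\mathbb E\bar g^4)^{1/2}\le K\log D/D$, we obtain
$$\mathbb E\|M_j\|_*^2\le K\log D\,\Big(\frac1D+\frac n{D^m}\Big)\longrightarrow0 .$$
So $\mathbb EF=o(\sqrt n)$, as required.

*Case $k>m$.* Contract the last $k-m$ slots of every $\zeta_j$ with a single tensor $\mathcal G$ having independent standard Gaussian entries. This gives product tensors of order $m$, and preserves $|S|^2$ and $|\zeta|^2$ on average. Apply the case $k=m$ and average over $\mathcal G$. As in the proof of the little Grothendieck inequality, we use $|\omega_i\cdot V|\le|V|=\sqrt{\pi/2}\;\mathbb E|\mathcal G\cdot V|$ for any tensor $V$. This proves (11).

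**Averaging over colourings.** Let $J$ and $J'$ be independent uniformly random colourings of the $D$ coordinates with the colours $0,\dots,m$. Put $J''=(J_0\cap J_0',J_1,\dots,J_m)$. An entry with distinct indices survives in $X_i^J$ with probability $(m+1)^{-(m+1)}$, and an entry with a repeated index never survives. Therefore
$$X_i=(m+1)^{m+1}\,\mathbb E_JX_i^J .$$
We define
$$\eta=\max_i\big(\big||u_i|-1\big|+|u_i|_\infty\big)+\mathbb E_{J,J'}\big[D^{-1/2}(\Gamma_J+\Gamma_{J'}\Gamma_{J''})+\Xi_J+\Xi_{J''}\big].$$
The bounds above and the Cauchy–Schwarz inequality show that $\mathbb E\eta\to0$.

Inequality (4) follows from $|X_i-u_i^{\otimes(m+1)}|^2\le\binom{m+1}2|u_i|_\infty^2|u_i|^{2m}$.

For (5), we apply (11) to each of the $\binom km$ terms of $\tau_i$, and average over $J$. Permuting slots preserves product tensors and norms. Restricting the first slot to $J_0$ can only decrease the norm, so $|S|\le|\sum_ju_j\otimes\zeta_j|$.

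For (6), we expand $\tau_i$ using $J$ and $\tau_j$ using $J'$. Each resulting term of $b_j\tau_j$ has the form $\Pi_{\mathcal I}(b_jX_j^{J'}\otimes\omega_{j,\mathcal I})$. This is the restriction of $u_j$ to $J_0'$, times a product tensor of norm at most $K$. By the definition of $\Gamma_{J'}$, the sum of these terms over all $j$ has norm at most $K\Gamma_{J'}\sqrt n$. In the scalar product with $X_i^J$, the first slot is restricted to $J_0\cap J_0'$. So (11), applied with $J''$, bounds the contribution by
$$Kn\,\big(D^{-1/2}\Gamma_{J''}\Gamma_{J'}+\Xi_{J''}\big).$$
Averaging over $J$ and $J'$ proves (6). ∎

## B Construction of the correctors

We prove Lemma 2.

**Output of the principal neurons.** For fixed $y$, the variables $g_i=u_i\cdot y/\rho$ are standard Gaussians. Let $\chi(b)=\mathbb E[\rho g+b]_+$. Then $\chi'(b)=\mathsf N(b/\rho)$, and $\sup_b|\chi^{(j)}(b)|\le K\rho^{1-j}$ for each $j\ge1$. Gaussian integration by parts gives
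$$[u_i\cdot y+\beta]_+=\sum_{k<m}\chi^{(k)}(\beta)\,\frac{\rho^kH_k(g_i)}{\sqrt{k!}}+\phi_i ,$$
where $\phi_i$ is a function of $g_i$ orthogonal to the polynomials of degree less than $m$.

Put $Z=\sum_iu_i\phi_i$. The component of $u_i$ along $y$ is $g_i/\sqrt D$, and the other components are independent of $g_i$. Hence $\mathbb E\,u_i\phi_i=0$ and
$$\mathbb E|u_i|^2\phi_i^2=\mathbb E\phi_i^2+O\big((\rho^2+\beta^2)/D\big).$$
Since $\rho\to1$ in $L^2$, we get $\mathbb E\|Z\|^2=n'\langle d(\beta)\rangle+o(n)$.

The total output of the principal neurons is
$$\frac{n'}D\,\mathsf N(\beta/\rho)\,y+Z+\sum_{k<m}\chi^{(k)}(\beta)\,Q_k(y),$$
where
$$Q_k(y)=\sum_iu_i\frac{\rho^kH_k(g_i)}{\sqrt{k!}}-\mathbf 1_{k=1}\frac{n'}Dy .$$
Each $Q_k$ is a sum of $n'$ independent centered terms, so $\mathbb E\|Q_k\|^2\le Kn$. Because $\rho^2=|y|^2/D$, it is also a homogeneous polynomial of degree $k$ in $y$. We can therefore write $u\cdot Q_k(y)=\mathsf Q_k(u,y,\dots,y)$, with a tensor $\mathsf Q_k$ symmetric in its last $k$ slots. Considering the top Hermite component of $Q_k$ shows that $k!\,|\mathsf Q_k|^2\le\|Q_k\|^2$. Thus
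$$\mathbb E|\mathsf Q_k|^2\le Kn. \tag{12}$$

We now condition on the principal neurons. For each $k<m$, we use $N$ correctors to cancel $\chi^{(k)}(\beta)Q_k$. We represent this function as an expectation and then sample it, following the argument of Maurey (see Barron, 1993).

**One corrector with a signed gain.** Let $u$ be the decoding vector of the corrector, and let $z_0,z_1,\dots$ be fresh $\mathcal N(0,I/D)$ vectors. For $k=0$, take the gain $G=-D\,u\cdot Q_0$ and the selectivity $z=z_0$. Then $\mathbb E\,uG[z\cdot y+\beta]_+=-\chi(\beta)Q_0$.

For $k\ge1$, set $w=-D^k\mathsf Q_k(u,z_1,\dots,z_{k-1},\cdot)\in\mathbb R^D$. Replace $z_k$ by $w/|w|$, or by $0$ if $w=0$. Then
$$\mathbb E\Big[u\,|w|\prod_{q=1}^k(z_q\cdot y)\Big]=-Q_k(y),\qquad\mathbb E|w|^2=D^k|\mathsf Q_k|^2 .$$
Since $w$ is multilinear in independent Gaussian vectors, we also have $\mathbb E|w|^4\le K(\mathbb E|w|^2)^2$.

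Put $\Delta=D^{-\delta/(8m)}$ and $p=\lceil4m^2/\delta\rceil$. Let $\nu$ be a finitely supported signed measure on $\mathbb R^k$ that agrees with $\partial_1\cdots\partial_k|_{0}$ on polynomials of degree less than $k+p$. A product of Lagrange differentiation formulas has this property. Let $\bar\nu$ be its total variation. Draw $x$ from $|\nu|/\bar\nu$, and take
$$z=z_0+\Delta\sum_{q=1}^kx_qz_q,\qquad G=\operatorname{sign}\nu(\{x\})\;\bar\nu\,\Delta^{-k}|w| .$$
Averaging over $z_0$ turns $[z\cdot y+\beta]_+$ into $\chi(\beta+\Delta\sum_qx_q\,z_q\cdot y)$. By Taylor's formula,
$$\Delta^{-k}\!\int\chi\Big(\beta+\Delta\sum_qx_q\,z_q\cdot y\Big)d\nu(x)=\chi^{(k)}(\beta)\prod_{q=1}^k(z_q\cdot y)+O\Big(\Delta^p\rho\sum_{q=1}^k\Big|\frac{z_q\cdot y}\rho\Big|^{k+p}\Big).$$
As a function of $y$, the remainder has norm at most $K\Delta^p\sum_q|z_q|^{k+p}$. Also $\Delta^pD^{k/2}\le D^{-1/2}$. For every $k<m$, including $k=0$, we therefore have
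$$\big\|\mathbb E\,uG[z\cdot y+\beta]_++\chi^{(k)}(\beta)Q_k\big\|\le KD^{-1/2}|\mathsf Q_k|, \tag{13}$$
$$\mathbb E\,(1+|u|^2)\,G^2\,\big\|[z\cdot y+\beta]_+\big\|^2\le KD^{m-1+\delta/4}|\mathsf Q_k|^2. \tag{14}$$

**Non-negative gains and sampling.** Write $G(u)$ and $z(u)$ to display the dependence on $u$. Each corrector draws a fair sign $\sigma$. It uses the selectivity $z(\sigma u)$ and the gain $2[\sigma G(\sigma u)]_+/N$.

The vector $u'=\sigma u$ is independent of $\sigma$ and has the law of $u$. Moreover, $2\sigma[\sigma G]_+$ averages over $\sigma$ to $G$. The total output of the $N$ correctors therefore has mean $\mathbb E\,uG[z\cdot y+\beta]_+$.

By (14), the variance of this output and the expected total activity are at most
$$KD^{m-1+\delta/4}|\mathsf Q_k|^2/N\le KD^{-\delta/4}|\mathsf Q_k|^2 .$$
Together with (12) and (13), this proves Lemma 2. ∎

## C Condensation of the currents

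We complete the proof of Result 2(b). Let $m=2$ and $\ell=\lceil D/\log^2D\rceil$. Gaussian tail bounds and union bounds show that the following three properties hold with probability tending to one:

- $\max_{i\ne j}|\hat u_i\cdot u_j|\le K\sqrt{\log D/D}$;
- any $\ell$ of the $\hat u_i$ form a matrix of operator norm at most $2$;
- $\|\sum_i\hat u_i\hat u_i^\top\|_{op}\le Kn/D$.

We add these conditions to those imposed on the decoders in Section 3.2.

Take $M>\sqrt A$. Since the limit law has $a^2=A$, the right sides of (8), divided by $n$, already sum over $k$ to $\Phi_2(A)$ in the limit. As $\mathcal E\to\Phi_2(A)$, it follows that
$$|T_4-B_4|^2=o(n). \tag{15}$$

Let $V$ be the span of the eigenvectors of $\sum_ic_ic_i^\top$ whose eigenvalues exceed $\ell$. Then $\dim V\le n/\ell$. Let $c_i'$ be the component of $c_i$ orthogonal to $V$. We have $\sum_i(c_i'\cdot z)^2\le\ell$ whenever $|z|\le1$. Since $c_i\perp u_i$, we also have
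$$\sum_i(c_i'\cdot\hat u_i)^2\le\sum_i|\mathrm{pr}_V\hat u_i|^2\le K\,\frac n\ell\,\frac nD=o(n). \tag{16}$$

We test (15) against $\Sigma=\sum_i\Sigma_i$, where $\Sigma_i=\hat u_i^{\otimes2}\otimes(c_i')^{\otimes3}$. Let $z_1,\dots,z_4$ have norm at most $1$. The weights $|c_i'\cdot z_2|\,|c_i'\cdot z_3|$ lie in $[0,1]$ and sum to at most $\ell$. The corresponding weighted sum of the numbers $|\hat u_i\cdot z_1|$ is thus at most the sum of the $\ell$ largest of them, which is at most $2\sqrt\ell$. For each $j$, we obtain
$$\sum_{i\ne j}\big|\Sigma_i\cdot(u_j\otimes z_1\otimes\dots\otimes z_4)\big|\le K\sqrt{\ell\log D/D}=o(1).$$
It follows that $|\Sigma|^2=O(n)$, and that the terms $i\ne j$ contribute $o(n)$ to $\Sigma\cdot T_4$. By (5), applied with $u_j\otimes\zeta_j=\Sigma_j$, they also contribute $o(n)$ to $\Sigma\cdot B_4$.

It remains to evaluate the diagonal terms. First,
$$\Sigma_i\cdot(u_i\otimes v_i^{\otimes4})=|u_i|\,r_i\,\big(|c_i'|^2+r_i\,c_i'\cdot\hat u_i\big)^3 .$$
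Second, every term of $P_i$ has a factor $\hat u_i$ in one of its last three slots. So (4) gives $|\Sigma_i\cdot\tau_i|\le K|c_i'\cdot\hat u_i|+o(1)$. Combining these facts with (15) and (16), we find
$$\varphi_4\sum_ia_ir_i|c_i'|^6=o(n).$$
Now $\varphi_4^2=1/(24\pi)\ne0$, and $a_ir_i\to\sqrt2$ in mean square by Result 2(a). Therefore $\sum_i|c_i'|^6=o(n)$. By uniform integrability of the $a_i^2$, this gives $\sum_ia_i^2|c_i'|^2=o(n)$.

Finally, the $i$-th row of $L$ is
$$\sqrt{2D/n}\,\big(a_ir_i\hat u_i+a_i\,\mathrm{pr}_Vc_i+a_ic_i'\big).$$
By Result 2(a), the first terms form $2C^\top$, up to a matrix of squared norm $o(D)$. The third terms form a matrix of squared norm $o(D)$. The second terms define $L_1$. It has rank at most $n/\ell\le(n/D)\log^2D$ and squared norm $2D(A-2)+o(D)$, while $|L|^2=2DA+o(D)$. ∎
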